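\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}[1]{\mathds{1}_{\{#1\}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning the Optimal Track-MDP Policy: Minimax Regret for Target Tracking with Controlled Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For target tracking with controlled sensing, the Track-MDP is known to have the same optimal tracking reward as the underlying Partially Observable Markov Decision Process (POMDP). This equality does not say how quickly that reward can be reached when the motion model is unknown, and generic Reinforcement Learning (RL) bounds for the Track-MDP are exponential in the number of sensors. In this paper the optimal rate is determined. For a region of $n$ cells, rewards bounded by $B$, and $K$ targets of mean lifetime at most $L$, a sequence of Track-MDP policies is constructed whose regret against the optimal POMDP policy is $\tilde O\big(BLn^{3/2}\sqrt{\min\{n,L\}K}\big)$. The bound allows noisy sensors. It does not depend on the number of sensing actions, the number of observations, or the safe sensing deadline. A lower bound is proved that matches it in all four parameters, up to logarithmic factors, for $K$ above a polynomial threshold. It is further shown that the rate $Bn^{3/2}\sqrt K$ cannot be improved on the original noiseless sensing grid.
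\end{abstract}

\section{Introduction}
A target moves through a region covered by sensors, and a controller decides at each step which sensors to activate. Active sensors consume energy, while inactive ones may let the target go unseen. Balancing the two is the problem of target tracking with controlled sensing (TTCS). When the target follows a known Markov chain, TTCS is a POMDP~\cite{fuemmeler,atia}.

For an unknown chain, Subramaniam, Gerogiannis, Hare and Veeravalli~\cite{trackmdp} introduced the Track-MDP, whose state is the last observed position together with the actions taken since. Their main result~\cite[Theorem~4]{trackmdp} is that, on a noiseless sensing grid, the optimal Track-MDP policy and the optimal POMDP policy earn the same reward. Their later Track-MDP++ framework~\cite{trackmdppp} accommodates general sensing models, with a reward that approaches the POMDP optimum. For a learning rate, \cite{trackmdp} appeals to regret bounds for finite MDPs, such as that of~\cite{ucrl}. However, with $n$ sensors and safe sensing parameter $T_{\max}$, the Track-MDP has $2^n$ actions and more than $2^{n(T_{\max}+1)}$ states, so these bounds are exponential in $nT_{\max}$.

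Results on RL under partial observation do not close this gap. Regret of order $\sqrt K$ over $K$ episodes is known when every single observation is informative about the state~\cite{omle}, when the hidden path is disclosed for free after each episode~\cite{hindsight}, and when the chance of seeing the state depends on the action alone~\cite{atst}. None of these conditions holds in TTCS. For hidden inputs that are unaffected by the actions, sharp bounds are known when the inputs are independent over time~\cite{exo}. In TTCS one can pay to watch some targets with all sensors and then commit to the estimated model, but this gives a bound of order $K^{2/3}$. For general multi-step revealing POMDPs, the exponent $2/3$ cannot be lowered without a super-polynomial factor~\cite{revealing}.

In this work, we strengthen the equality of~\cite{trackmdp} to a finite-sample statement with the optimal rate. A small number of fully observed episodes is used to linearize the model, and the remaining episodes are spent on policies that are already nearly optimal. This two-stage idea is that of Le Cam's one-step estimator, and it was used for bilinear bandits in~\cite{bilinear}. The elimination scheme follows work on misspecified linear bandits~\cite{lsw}. Treating the $n^2$ transition probabilities as a generic linear bandit would cost $n^2\sqrt K$. The smaller factor $n^{3/2}$ comes from the fact that the gradient of the likelihood of one episode is a matrix of low rank.

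\subsection{Contributions}
\begin{enumerate}
\item We show that Track-MDP policies attain the optimal POMDP reward, without knowledge of the motion model, with regret $\tilde O\big(BLn^{3/2}\sqrt{\min\{n,L\}K}\big)$. This holds for general known sensors and every $T_{\max}\le\infty$ (Theorem~\ref{thm:upper}).
\item We show that this bound is optimal jointly in $B$, $L$, $n$ and $K$, up to logarithmic factors (Theorem~\ref{thm:lower}).
\item On the sensing grid of~\cite{trackmdp}, with its reward function and any fixed $T_{\max}\ge1$, we show that the minimax regret scales as $Bn^{3/2}\sqrt K$ (Theorem~\ref{thm:grid}).
\end{enumerate}
Section~\ref{sec:problem} describes the model. Section~\ref{sec:equiv} relates the Track-MDP to the POMDP, and Section~\ref{sec:alg} gives the learning algorithm. The theorems are stated in Section~\ref{sec:theory} and proved in the Appendix.

\subsection{Notation}
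We write $[m]=\{1,\dots,m\}$, and $\KL$ for relative entropy. The relation $f\lesssim g$ means $f\le Cg$ for an absolute constant $C$, and $\tilde O$ hides logarithmic factors. Square matrices are also treated as vectors, with inner product $\ip{U}{V}=\sum_{i,j}U_{ij}V_{ij}$ and norm $\|\cdot\|_F$.

\section{Problem Formulation}\label{sec:problem}
\subsection{Process Model}
Let $\bar{\mathcal X}$ be a set of $n$ cells, and let $\mathcal X=\bar{\mathcal X}\cup\{b^T\}$, where $b^T$ is an absorbing terminal state. A target enters at a cell $x_0\sim\nu$, which is reported to the controller. It then moves according to a transition matrix $P$ on $\mathcal X$, independently of the sensing actions. Its lifetime is $\zeta=\min\{k:x_k=b^T\}$. For $L\ge1$, let $\mathcal M(L)$ be the set of motion models $(\nu,P)$ with $\E[\zeta\mid x_0=x]\le L$ for every cell $x$.

\subsection{Observation Model}
At time $k\ge1$ the controller picks $a_k$ from a finite set $\mathcal A$ and observes $y_k\sim O(\cdot\mid x_k,a_k)$. The kernel $O$ is known and takes values in a finite set $\mathcal Y\supseteq\mathcal X$. An observation that lies in $\mathcal X$ is called a \emph{fix}, and the report of $x_0$ counts as a fix. We assume the following.
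\begin{enumerate}
\item Fixes are correct: $O(x'\mid x,a)=0$ for $x'\in\mathcal X\setminus\{x\}$.
\item The exit is always detected: $O(b^T\mid b^T,a)=1$.
\item Some action $\tilde a\in\mathcal A$, possibly an expensive one, always produces a fix.
\end{enumerate}
\noindent\textbf{Safe sensing constraint:} After $T_{\max}+1$ consecutive steps without a fix, the controller must use a designated action $\hat a_s$, which always produces a fix. We allow any $T_{\max}\in\{0,1,\dots,\infty\}$.

\subsection{Track-MDP State and Tracking Reward}
Let $l(k)$ be the time of the last fix up to time $k$. The Track-MDP state is
\[
s_k=\big(x_{l(k)},\,((a_t,y_t))_{l(k)<t\le k}\big).
\]
It is updated without reference to $P$. The reward at time $k$ is $r_k=R(s_{k-1},a_k,y_k)$, where $R$ is known, $|R|\le B$, and $R=0$ when $y_k=b^T$. We call $(\bar{\mathcal X},\mathcal A,\mathcal Y,O,R,T_{\max})$ a \emph{sensing system}.

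A \emph{POMDP policy} may randomize and use the entire past. A \emph{Track-MDP policy} has the form $a_{k+1}=\pi(s_k)$. Both obey the safe sensing constraint. The infinite horizon tracking reward is $V^\pi(x)=\E[\sum_{k\ge1}r_k\mid x_0=x]$, and $V^*_{\mathrm{POMDP}}(x)$ is its supremum over POMDP policies.

\subsection{Regret}
A learner tracks $K$ independent targets, one per episode. It knows the sensing system, $L$ and $K$, but not $(\nu,P)$. Its regret is
\[
\Reg(K)=K\sum_x\nu(x)V^*_{\mathrm{POMDP}}(x)-\E[\text{total reward in the $K$ episodes}].
\]
The learners in our lower bounds are unrestricted: they may randomize and adapt within an episode.

\subsection{The Sensing Grid: Two Examples}\label{sec:grid}
\textit{Noiseless grid.} In~\cite{trackmdp}, an action is a set of cells, and $\tilde a=\bar{\mathcal X}$. While the target is in the grid, $y_k=x_k$ if $x_k\in a_k$, and otherwise $y_k$ is an erasure symbol $\mathcal E$. The reward is $r\one{x_k\in a_k}-c|a_k|$ for an ordinary action and $r-D$ for $\hat a_s$. Here $s_k$ is the state defined in~\cite{trackmdp}, and we may take $B=r+\max\{nc,D\}$.

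\textit{Noisy grid.} Suppose that an active sensor $j$ outputs $y^j=1$ with probability $p_D$ if the target is in its cell, and with probability $p_F<p_D$ otherwise. A separate high-power sensor serves as $\tilde a$ and $\hat a_s$. The term $\one{x_k\in a_k}$ is no longer observed, but it has the same conditional mean as $\sum_{j\in a_k}(y^j-p_F)/(p_D-p_F)$. This substitution leaves every $V^\pi$ unchanged, so missed detections and false alarms are covered with $B=nr/(p_D-p_F)+\max\{nc,D\}$.

\section{Equivalence of the Track-MDP and the POMDP}\label{sec:equiv}
The next lemma extends~\cite[Theorem~4]{trackmdp} to the present model by the usual sufficient statistic argument. Related reductions appear in~\cite{atst,intermittent}.

\begin{lemma}\label{lem:equiv}
For every sensing system and every $(\nu,P)\in\mathcal M(L)$, some Track-MDP policy $\pi^*$ satisfies $V^{\pi^*}(x)=V^*_{\mathrm{POMDP}}(x)$ for all cells $x$.
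\end{lemma}
\begin{proof}
By Bayes' rule, under any policy the law of $x_k$ given the past is proportional to
\[
e_{x_{l(k)}}^\top\prod_{t=l(k)+1}^{k}P\,\mathrm{diag}\big(O(y_t\mid\cdot,a_t)\big),
\]
where $e_x$ is a unit vector. This law is therefore a function $\beta(s_k)$ of the state. States for which the product vanishes never occur and are discarded. It follows that the law of $(s_{k+1},r_{k+1})$ given the past and $a_{k+1}$ depends only on $(s_k,a_{k+1})$.

Let $h(s)=\sum_x\beta(s)_x\E[\zeta\mid x_0=x]$. At nonterminal states, $1\le h(s)\le L$ and $\E[h(s')\mid s,a]=h(s)-1\le(1-1/L)h(s)$. Hence the Bellman operator is a contraction in the norm $\sup_s|V(s)|/h(s)$ on functions vanishing at the terminal state, and it has a bounded fixed point $V$. The process $\sum_{t\le k}r_t+V(s_k)$ is a supermartingale under every POMDP policy. It is a martingale under the Track-MDP policy that is greedy for $V$. Let $k\to\infty$ and use dominated convergence.
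\end{proof}

\section{Learning a Policy on the Track-MDP}\label{sec:alg}
\subsection{Truncation}
Define
\[
S=n+2,\qquad \ell=\lceil2L\rceil\lceil\log_2(2K)\rceil,\qquad
\iota=10\log(S\ell K),\qquad \Gamma=\big\lceil S^3\min\{S,\ell\}\,\iota\big\rceil .
\]
The \emph{record} of an episode is $o=(x_0,a_1,y_1,\dots,a_{\ell-1},y_{\ell-1})$. After the exit, every policy is taken to play $\tilde a$ and earn nothing. Let
\[
G(o)=\frac1{B\ell}\sum_{k=1}^{\ell-1}r_k\in[-1,1],\qquad J(\pi)=\E^\pi[G(o)] .
\]
Markov's inequality, applied to successive blocks of $\lceil2L\rceil$ steps, gives $\Pr(\zeta>\ell)\le1/(2K)$. Therefore
\begin{equation}\label{eq:trunc}
\Big|\sum_x\nu(x)V^\pi(x)-B\ell J(\pi)\Big|\le B\,\E(\zeta-\ell)^+\le\frac{BL}{2K}.
\end{equation}
Only finitely many states influence $J$. Let $\Pi$ be a finite set containing one Track-MDP policy for each admissible choice of actions on these states.

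\subsection{Policy Evaluation}
A \emph{pilot episode} plays $\tilde a$ at every step and so reveals the path of the target. The following lemma is the core of the paper. Its error decays as $1/M$ in the number of pilot episodes, instead of $1/\sqrt M$. The estimator is constructed in Appendix~\ref{app:eval}.

\begin{lemma}\label{lem:eval}
There is an absolute constant $C_0\ge1$ with the following property. Let $\Pi'\subseteq\Pi$ be nonempty, and let $\Gamma\le M\le N\le K$ be integers. From at most $2M$ pilot episodes and $N$ episodes played with policies in $\Pi'$, one can compute estimates $\hat J$ such that, with probability at least $1-K^{-2}$,
\[
\max_{\pi\in\Pi'}|\hat J(\pi)-J(\pi)|\le C_0\Big(\sqrt{\Gamma/N}+\Gamma/M\Big).
\]
\end{lemma}

\subsection{Policy Elimination}\label{sec:elim}
Set $\Pi_1=\Pi$. For $j=1,2,\dots$, until the $K$ episodes are used up, do the following.
\begin{enumerate}
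\item Apply Lemma~\ref{lem:eval} to $\Pi_j$ on fresh episodes, with $M_j=2^j\Gamma$ and $N_j=4^j\Gamma$.
\item With $\epsilon_j=2C_02^{-j}$, set $\Pi_{j+1}=\{\pi\in\Pi_j:\hat J(\pi)\ge\max_{\Pi_j}\hat J-2\epsilon_j\}$.
\end{enumerate}

\section{Theoretical Results}\label{sec:theory}
\subsection{Regret Guarantee}
\begin{theorem}\label{thm:upper}
For every sensing system with $n$ cells and reward bound $B$, every $(\nu,P)\in\mathcal M(L)$ and every $K\ge1$, the algorithm of Section~\ref{sec:elim} plays a Track-MDP policy in each episode and satisfies
\[
\Reg(K)\lesssim BL\,n^{3/2}\sqrt{\min\{n,L\}\,K}\;\log^2(2nLK).
\]
\end{theorem}
\subsubsection*{Implication of the Regret Guarantee}
Dividing by $K$ and letting $K\to\infty$ recovers the equality of the optimal Track-MDP and POMDP rewards. The theorem adds that the common value is reached at a polynomial cost, which includes the energy spent on exploration. The size of the Track-MDP does not enter the bound. The proof is in Appendix~\ref{app:upper}.

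\subsection{Optimality of the Guarantee}
\begin{theorem}\label{thm:lower}
Let $n\ge11$, $L\ge6$ and $B>0$. There is a sensing system with $n$ cells, reward bound $B$ and $T_{\max}=\infty$ such that, for $K\ge n^{12}L^6$, every learner satisfies
\[
\sup_{(\nu,P)\in\mathcal M(L)}\Reg(K)\gtrsim BL\,n^{3/2}\sqrt{\min\{n,L\}\,K}.
\]
\end{theorem}
Thus the minimax rate is $B(nL)^{3/2}\sqrt K$ for $L\le n$ and $BLn^2\sqrt K$ for $L\ge n$, up to logarithmic factors. The proof is in Appendix~\ref{app:lower}.

\subsection{Optimality on the Sensing Grid}
The system in Theorem~\ref{thm:lower} has noisy sensors and a reward that depends on earlier observations. Neither feature is responsible for the factor $n^{3/2}$.
\begin{theorem}\label{thm:grid}
Consider the noiseless grid of Section~\ref{sec:grid} with $r,c>0$, $D=nc$, $B=r+nc$ and $1\le T_{\max}<\infty$. There are constants $n_0,c_0>0$, depending only on $r/c$ and $T_{\max}$, such that for $n\ge n_0$, $L\ge T_{\max}+3$ and $K\ge n^{11}$, every learner satisfies
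\[
\sup_{(\nu,P)\in\mathcal M(L)}\Reg(K)\ge c_0\,B\,n^{3/2}\sqrt K .
\]
\end{theorem}
The choice $D=nc$ is the one used in the experiments of~\cite{trackmdp}. For fixed $r/c$, $T_{\max}$ and $L$, Theorems~\ref{thm:upper} and~\ref{thm:grid} agree up to logarithmic factors. The proof is in Appendix~\ref{app:grid}.

\begin{remark}
The results are statistical. The algorithm works with the whole policy set $\Pi$ and is not computationally efficient. We have not optimized the thresholds on $K$, and we do not determine the exact dependence on $L$ for the noiseless grid.
\end{remark}

\section{Conclusion}
We have determined, up to logarithmic factors, how fast Track-MDP policies can attain the optimal POMDP reward when the motion model is unknown. The cost of learning is governed by the number of cells and the lifetime of the target. Two questions remain open: whether the same rate can be attained efficiently given a planning oracle, and what the rate is when the sensor model must be learned as well.

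\appendices
\section{Preliminaries}
\begin{definition}[Paths]
Adjoin a state $\ast$ to $\mathcal X$ and give it the row $P_{\ast x}=\nu(x)$, so that $P$ is an $S\times S$ matrix. A path is a sequence $\omega=(\omega_0,\dots,\omega_\ell)=(\ast,x_0,\dots,x_{\ell-1})$ with $x_k\in\mathcal X$. For a matrix $W$, write $W(\omega)=\prod_{t=1}^\ell W_{\omega_{t-1}\omega_t}$. Let $z(\omega)$ be the matrix of transition counts of $\omega$.
\end{definition}
\begin{definition}[Record likelihood]
Let $\mathcal O$ be the finite set of records. For $\pi\in\Pi$, let $O_\pi(o\mid\omega)$ be the probability of the record $o$ when $\pi$ is used and the target follows $\omega$. Define $f_{\pi,o}(W)=\sum_\omega O_\pi(o\mid\omega)W(\omega)$.
\end{definition}
The kernel $O_\pi$ is known to the learner. Since sensing does not affect the motion, $J(\pi)=\sum_oG(o)f_{\pi,o}(P)$. For fixed $(\pi,o)$, the probability $O_\pi(o\mid\omega)$ is a product of one factor for each $\omega_t$. Hence there are nonnegative diagonal matrices $\Sigma_t$, depending on $(\pi,o)$, such that
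\begin{equation}\label{eq:product}
f_{\pi,o}(W)=e_\ast^\top W\Sigma_1W\Sigma_2\cdots W\Sigma_\ell\mathbf 1 .
\end{equation}

We use four standard facts.
\begin{itemize}
\item[(F1)] If $Z$ is a sum of independent $[0,1]$-valued variables, then $|\sqrt Z-\sqrt{\E Z}|\le\sqrt x$ with probability at least $1-2e^{-x}$. This is the Chernoff bound combined with $z\log(z/\mu)-z+\mu\ge(\sqrt z-\sqrt\mu)^2$.
\item[(F2)] (Bernstein's inequality~\cite{pinelis}.) Let $\xi$ be a random vector in a Euclidean space with $\|\xi\|\le b$ and $\E\|\xi\|^2\le v$. With probability at least $1-2e^{-x}$, the average $\bar\xi$ of $N$ independent copies satisfies $\|\bar\xi-\E\xi\|\lesssim\sqrt{vx/N}+bx/N$.
\item[(F3)] (\cite[Lemma~3.1]{candes}.) For $\ell\le S$ and $\varepsilon<1$, the $S\times S$ matrices of rank at most $\ell$ and unit Frobenius norm have an $\varepsilon$-net, in that norm, of size at most $(9/\varepsilon)^{(2S+1)\ell}$.
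\item[(F4)] (Kiefer--Wolfowitz~\cite{kw}.) For finitely many vectors $\phi_\pi\in\mathbb R^d$, there is a distribution $\lambda$ such that $\Lambda=\sum_\pi\lambda_\pi\phi_\pi\phi_\pi^\top$ is invertible on their span and $\phi_\pi^\top\Lambda^{-1}\phi_\pi\le d$ for all $\pi$.
\end{itemize}

Both lower bounds use Assouad's hypercube method, as in linear bandits~\cite[Ch.~24]{banditbook}. For $\sigma\in\{\pm1\}^{\mathcal I}$ and $e\in\mathcal I$, let $\sigma^e$ be $\sigma$ with coordinate $e$ flipped.
\begin{lemma}\label{lem:assouad}
Let motion models be indexed by $\sigma\in\{\pm1\}^{\mathcal I}$. For a given learner, let $\Reg_\sigma$ be its regret and $\mathbb P_\sigma$ the law of its data. Suppose that there are $\Delta>0$ and statistics $T_e\in[0,1]$ such that, for all $\sigma$,
\begin{align}
\Reg_\sigma&\ge\frac{\Delta}{|\mathcal I|}\sum_e\E_\sigma\big|T_e-\one{\sigma_e=1}\big|,\label{eq:as1}\\
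\frac1{|\mathcal I|}\sum_e\KL(\mathbb P_\sigma\|\mathbb P_{\sigma^e})&\le\frac14+\frac{\Reg_\sigma}{\Delta}.\label{eq:as2}
\end{align}
Then $\max_\sigma\Reg_\sigma\ge\Delta/4$.
\end{lemma}
\begin{proof}
Suppose not. By~\eqref{eq:as2} and the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb P_\sigma$ and $\mathbb P_{\sigma^e}$, averaged over $(\sigma,e)$, is at most $1/2$. The expected errors of $T_e$ under $\sigma$ and $\sigma^e$ sum to at least one minus this distance. Averaging~\eqref{eq:as1} over $\sigma$ now gives a mean regret of at least $\Delta/4$, a contradiction.
\end{proof}
We always include the learner's internal randomness in its data, so that its actions are functions of the earlier data.

\section{Proof of Lemma~\ref{lem:eval}}\label{app:eval}
We treat the cases $\ell\le S$ and $\ell>S$ with different estimators.

\subsection{The Case $\ell\le S$}
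Let $\eta=S^2\ell\iota/M$.

\textit{Step 1: Linearization.}
Run $M$ pilot episodes. Let $Z_{ij}$ be the total number of transitions $i\to j$ in their paths, $Z_i=\sum_jZ_{ij}$, and $\mu_{ij}=\E z_{ij}(\omega)$. With probability at least $1-2S^2(M\ell+1)e^{-\iota}$, for all $i,j$,
\begin{equation}\label{eq:counts}
\big|\sqrt{Z_iP_{ij}}-\sqrt{Z_{ij}}\big|\le\sqrt\iota,\qquad M\mu_{ij}\le2Z_{ij}+2\ell\iota .
\end{equation}
For the first inequality, realize the successive departures from $i$ as independent draws from row $i$, and apply (F1) for each possible value of $Z_i\le M\ell$. For the second, apply (F1) to the variables $z_{ij}(\omega)/\ell$. From now on we condition on these pilot episodes and assume~\eqref{eq:counts}.

Call $(i,j)$ \emph{frequent} if $Z_{ij}\ge9\ell^2\iota$. For frequent pairs, set
\[
Q_{ij}=Z_{ij}/Z_i,\qquad E_{ij}=P_{ij}-Q_{ij},\qquad\delta_{ij}=3\sqrt{\iota/Z_{ij}}\le1/\ell ,
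\]
and set all three to zero for the other pairs. By~\eqref{eq:counts}, $|E_{ij}|\le\delta_{ij}Q_{ij}$. Call a path \emph{common} if all its transitions are frequent, and \emph{rare} otherwise. Then $(Q+E)(\omega)=P(\omega)\one{\omega\text{ common}}$. Since $\ell\ge2$, common paths satisfy
\begin{equation}\label{eq:ratio}
Q(\omega)/4\le P(\omega)\le3Q(\omega).
\end{equation}
By~\eqref{eq:counts}, $\mu_{ij}\le3Z_{ij}/M$ for frequent pairs and $\mu_{ij}\le20\ell^2\iota/M$ for the others. The second bound gives
\begin{equation}\label{eq:rare}
\Pr(\omega\text{ is rare})\le20\ell\eta .
\end{equation}

The learner can compute
\[
q_{\pi,o}=f_{\pi,o}(Q),\qquad A_{\pi,o}=\nabla f_{\pi,o}(Q),\qquad
\rho_{\pi,o}=\sum_\omega O_\pi(o\mid\omega)Q(\omega)\,\ell\sum_{t=1}^\ell\delta_{\omega_{t-1}\omega_t}^2 .
\]
If $s=\sum_{t\le\ell}|u_t|\le1$, then $|\prod_t(1+u_t)-1-\sum_tu_t|\le e^s-1-s\le s^2\le\ell\sum_tu_t^2$. Apply this to each common path, with $u_t$ the ratio $E_{ij}/Q_{ij}$ of its $t$-th transition. Rare paths have weight zero along the whole segment from $Q$ to $Q+E$. We obtain
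\begin{equation}\label{eq:taylor}
\big|f_{\pi,o}(Q+E)-q_{\pi,o}-\ip{A_{\pi,o}}{E}\big|\le\rho_{\pi,o},\qquad
\sum_o\rho_{\pi,o}\le4\ell\sum_{i,j}\mu_{ij}\delta_{ij}^2\le108\eta ,
\end{equation}
where the second bound uses~\eqref{eq:ratio}.

By~\eqref{eq:product}, $A_{\pi,o}$ is a sum of $\ell$ nonnegative matrices of rank at most one. Moreover, $\sum_oA_{\pi,o}$ is the gradient of $\sum_\omega W(\omega)$ at the substochastic matrix $Q$, so its entries sum to at most $\ell S$. Thus
\begin{equation}\label{eq:rank}
\mathrm{rank}\,A_{\pi,o}\le\ell,\qquad\sum_o\|A_{\pi,o}\|_F\le\ell S .
\end{equation}

\textit{Step 2: Design.}
We choose a distribution $\lambda$ on $\Pi'$ together with weights $w_{\pi,o}$, which are a variant of Lewis weights~\cite{lewis}. Let $\gamma=1/(SM^2)$ and $w^0_{\pi,o}=q_{\pi,o}+\rho_{\pi,o}/\eta+1/|\mathcal O|$, so that $\sum_ow^0_{\pi,o}\le110$. Regarding matrices as vectors in $\mathbb R^{S^2}$, define
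\[
\Lambda=\gamma I+\sum_{\pi,o}\lambda_\pi\frac{A_{\pi,o}A_{\pi,o}^\top}{w_{\pi,o}},\qquad
\ip UV_*=U^\top\Lambda^{-1}V,\qquad
t_\pi=\sum_o\frac{\|A_{\pi,o}\|_*^2}{w_{\pi,o}} .
\]
Let $(\lambda,w)$ range over the compact convex set on which $0\le w_{\pi,o}-w^0_{\pi,o}\le\|A_{\pi,o}\|_F/\sqrt\gamma$. Map $(\lambda,w)$ to the set of pairs $(\lambda',w')$ in which $\lambda'$ is supported on the maximizers of $t_\pi$ and $w'_{\pi,o}=w^0_{\pi,o}+\|A_{\pi,o}\|_*/S$. Since $\Lambda\succeq\gamma I$, this correspondence maps the set into itself and has a closed graph. Its values are nonempty and convex. By Kakutani's theorem it has a fixed point, which we use from now on.

At the fixed point, $\max_\pi t_\pi=\sum_\pi\lambda_\pi t_\pi=\mathrm{tr}(I-\gamma\Lambda^{-1})\le S^2$. For $\pi\in\Pi'$, put $u=\sum_o\|A_{\pi,o}\|_*/S$. The Cauchy--Schwarz inequality gives $S^2u^2\le t_\pi\sum_ow_{\pi,o}\le S^2(110+u)$, so $u\le11$. Hence
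\begin{equation}\label{eq:design}
\sum_o\|A_{\pi,o}\|_*\le11S,\qquad\|A_{\pi,o}/w_{\pi,o}\|_*\le S .
\end{equation}

\textit{Step 3: Estimator.}
In each of $N$ episodes, draw $\pi\sim\lambda$ independently, play it, and form $\Phi=A_{\pi,o}/w_{\pi,o}$ from the record $o$. Let $\bar\Phi$ be the average.

Then run $M$ further pilot episodes. For each path $\omega$, simulate $\pi\sim\lambda$ and $o\sim O_\pi(\cdot\mid\omega)$. The triple $(\omega,\pi,o)$ has the same law as in a played episode. Let $\tilde\Phi$ be the average of $\Phi\one{\omega\text{ rare}}$ over these simulations. With $\Phi_0=\sum_{\pi,o}\lambda_\pi q_{\pi,o}A_{\pi,o}/w_{\pi,o}$, define
\[
\hat E=\Lambda^{-1}(\bar\Phi-\tilde\Phi-\Phi_0),\qquad
\hat J(\pi)=\sum_oG(o)\big(q_{\pi,o}+\ip{A_{\pi,o}}{\hat E}\big).
\]

\textit{Step 4: Second-order errors.}
By~\eqref{eq:taylor},
\[
\E[\Phi\one{\omega\text{ common}}]=\Phi_0+(\Lambda-\gamma I)E+\xi,\qquad
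\xi=\sum_{\pi,o}\lambda_\pi\rho'_{\pi,o}\frac{A_{\pi,o}}{w_{\pi,o}},
\]
for some $|\rho'_{\pi,o}|\le\rho_{\pi,o}$. The Cauchy--Schwarz inequality gives $\ip U\xi^2\le(U^\top\Lambda U)\sum_{\pi,o}\lambda_\pi\rho_{\pi,o}^2/w_{\pi,o}$ for every $U$. Since $w_{\pi,o}\ge\rho_{\pi,o}/\eta$, we get $\|\xi\|_*^2\le108\eta^2$.

Let $Y$ and $Y_1$ be the centered averages of $\Phi\one{\omega\text{ common}}$ and $\Phi\one{\omega\text{ rare}}$ over the $N$ played episodes. They appear only in the analysis. Let $Y_2=\tilde\Phi-\E\tilde\Phi$. Then
\[
\Lambda(\hat E-E)=Y+Y',\qquad Y'=Y_1-Y_2+\xi-\gamma E .
\]
By~\eqref{eq:rare},~\eqref{eq:design}, (F2) and $N\ge M$, with probability at least $1-4e^{-\iota}$,
\[
\|Y_1\|_*+\|Y_2\|_*\lesssim\sqrt{S^2\ell\eta\iota/M}+S\iota/M\lesssim\eta .
\]
Also $\|\gamma E\|_*\le\sqrt\gamma\|E\|_F\le\sqrt{\gamma S}=1/M$. Therefore $\|Y'\|_*\lesssim\eta$, and~\eqref{eq:design} gives, for all $\pi\in\Pi'$,
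\begin{equation}\label{eq:second}
\sum_o|\ip{A_{\pi,o}}{Y'}_*|\lesssim S\eta .
\end{equation}

\textit{Step 5: First-order error.}
By~\eqref{eq:rank}, we need to control $Y$ only in directions of low rank. For fixed $U$ we have $|\ip U\Phi_*|\le S\|U\|_*$. By~\eqref{eq:ratio} and $q_{\pi,o}\le w_{\pi,o}$,
\[
\E\big[\ip U\Phi_*^2\one{\omega\text{ common}}\big]\le3\sum_{\pi,o}\lambda_\pi\frac{\ip U{A_{\pi,o}}_*^2}{w_{\pi,o}}\le3\|U\|_*^2 .
\]
Take the net of (F3) with $\varepsilon=1/(S^3\ell M^2)$. The logarithm of its size is at most $3S\ell\iota$. By (F2) and a union bound, with probability at least $1-2e^{-\iota}$, all $U$ in the net satisfy
\[
|\ip UY_*|\le\psi\|U\|_*,\qquad\text{where}\quad\psi\lesssim\sqrt{S\ell\iota/N}+S^2\ell\iota/N\le\sqrt{S\ell\iota/N}+\eta .
\]
Since $\|Y\|_*\le2S$, we may take $\psi\le2S$. Each $A=A_{\pi,o}$ has a multiple $U$ of a net point with $\|A-U\|_*\le\varepsilon\|A\|_F/\sqrt\gamma$. Hence $|\ip AY_*|\le\psi\|A\|_*+4S\varepsilon\|A\|_F/\sqrt\gamma$. Summing over $o$ with~\eqref{eq:rank} and~\eqref{eq:design},
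\begin{equation}\label{eq:first}
\sum_o|\ip{A_{\pi,o}}Y_*|\le11S\psi+4/M .
\end{equation}

Finally, combine~\eqref{eq:rare},~\eqref{eq:taylor},~\eqref{eq:second} and~\eqref{eq:first}, and use $\ell\le S$. For all $\pi\in\Pi'$,
\[
|\hat J(\pi)-J(\pi)|\le20\ell\eta+108\eta+\sum_o|\ip{A_{\pi,o}}{Y+Y'}_*|
\lesssim\sqrt{\frac{S^3\ell\iota}N}+\frac{S^3\ell\iota}M .
\]
The total failure probability is at most $(2S^2(M\ell+1)+6)e^{-\iota}\le K^{-2}$.

\subsection{The Case $\ell>S$}
Here we need a linearization whose error grows only logarithmically with $\ell$. We obtain it by the method of types~\cite{types}.

\textit{Step 1: Linearization.}
Run $M$ pilot episodes, and let $\bar z$ be the average of $z(\omega)$ over their paths. Let $\mathbb Q$ be the distribution of maximum entropy among all distributions on paths under which $z$ has mean $\bar z$. The empirical distribution is feasible, so $\mathbb Q$ exists.

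Since $-p\log p$ has infinite slope at zero, the support of $\mathbb Q$ contains that of every feasible distribution. On this support, the Lagrange conditions make $\log\mathbb Q(\omega)$ an affine function of $z(\omega)$. The entries of $z(\omega)$ sum to $\ell$, so every affine function of $z(\omega)$ is linear. Paths in the support use only observed transitions, which have $P_{ij}>0$. Thus there is a matrix $\theta$ such that
\[
P(\omega)=\mathbb Q(\omega)e^{\ip\theta{z(\omega)}}\ \text{ on the support of }\mathbb Q,\qquad
\kappa:=\sum_\omega\mathbb Q(\omega)\log\frac{\mathbb Q(\omega)}{P(\omega)}=-\ip\theta{\bar z}.
\]
Every sample of $M$ paths with average $\bar z$ lies in the support, and its probability under $P$ is $e^{-M\kappa}$ times its probability under $\mathbb Q$. So the value $\bar z$ occurs with probability at most $e^{-M\kappa}$. There are at most $(M\ell+1)^{S^2}$ values. Hence $\kappa\le2S^2\iota/M$ with probability at least $1-e^{-\iota}$.

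Write $1+\ip\theta{z(\omega)}=\ip\vartheta{z(\omega)}$. Since $e^u\ge1+u$, the differences $P(\omega)-\mathbb Q(\omega)\ip\vartheta{z(\omega)}$ are nonnegative for all paths, and they sum to exactly $\kappa$. Therefore
\begin{equation}\label{eq:linear}
|J(\pi)-\ip{\phi_\pi}\vartheta|\le\kappa,\qquad\text{where}\quad
\phi_\pi=\sum_{\omega,o}\mathbb Q(\omega)O_\pi(o\mid\omega)G(o)z(\omega).
\end{equation}
The vectors $\phi_\pi$ are known to the learner.

\textit{Step 2: Estimator.}
We proceed as in~\cite{lsw}. Work in the span of $\{\phi_\pi:\pi\in\Pi'\}$, and replace $\vartheta$ by its projection on this span. Take $\lambda$ and $\Lambda$ from (F4), and let $\|v\|_*^2=v^\top\Lambda^{-1}v$, so that $\|\phi_\pi\|_*\le S$. Play $N$ policies drawn independently from $\lambda$, let $\bar\Phi$ be the average of $\phi_\pi G(o)$, and set $\hat J(\pi)=\phi_\pi^\top\Lambda^{-1}\bar\Phi$.

By~\eqref{eq:linear} and the Cauchy--Schwarz inequality, $\|\E\bar\Phi-\Lambda\vartheta\|_*\le\kappa$. By (F2) and $N\ge\iota$, we have $\|\bar\Phi-\E\bar\Phi\|_*\lesssim S\sqrt{\iota/N}$ with probability at least $1-2e^{-\iota}$. So, with probability at least $1-3e^{-\iota}\ge1-K^{-2}$, all $\pi\in\Pi'$ satisfy
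\[
|\hat J(\pi)-J(\pi)|\lesssim S\big(S\sqrt{\iota/N}+\kappa\big)\lesssim\sqrt{\Gamma/N}+\Gamma/M .
\]
This proves Lemma~\ref{lem:eval}.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}
Let $\pi_t$ be the policy played in episode $t$, and let $J^*=\max_\Pi J$. By Lemma~\ref{lem:equiv} and~\eqref{eq:trunc},
\[
\Reg(K)\le BL+B\ell\;\E\sum_{t=1}^K\big(J^*-J(\pi_t)\big).
\]
At most $K$ phases are completed, and each completed phase has $N_j\le K$. By Lemma~\ref{lem:eval}, with probability at least $1-1/K$, the estimates of every completed phase $j$ are accurate to within $\epsilon_j$. The complementary event adds at most $2$ to the expectation.

On the good event, a maximizer of $J$ is never removed, and every policy in $\Pi_j$ satisfies $J^*-J(\pi)\le4\epsilon_{j-1}$. For $j=1$ this holds because $C_0\ge1$. A pilot episode contributes at most $2$ to the sum. So phase $j$, whether completed or not, contributes at most $4M_j+4\epsilon_{j-1}N_j\lesssim2^j\Gamma$.

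If the last phase has index $j\ge2$, then $4^{j-1}\Gamma\le K$, and the total is $\lesssim\sqrt{\Gamma K}$. If it has index $1$, then $K\le8\Gamma$, and the total is at most $2K\lesssim\sqrt{\Gamma K}$. Hence $\Reg(K)\lesssim B\ell\sqrt{\Gamma K}$. Substituting the values of $\ell$ and $\Gamma$ gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
The target carries hidden random signs that mask the sensor outputs. As a result, many sensing decisions in one episode yield only a single informative bit.

\textit{Motion models.}
Let $m=\lfloor(n-1)/10\rfloor$, $\tau=\lfloor L/6\rfloor$, $\mathcal I=[m]^2$ and
\[
\epsilon=\sqrt{m^3\min\{m,\tau\}/(8K)} .
\]
The assumption on $K$ gives $\epsilon L\le1/4$ and $K\epsilon^3L^3\le8/9$. The cells are an entry cell $x_\circ$, hubs $(i,u)$ and relays $(j,v,u,u')$, with $i,j\in[m]$ and $u,u',v\in\{\pm1\}$. Any remaining cells are never visited and lead directly to $b^T$.

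The target enters at $x_\circ$. At every step it exits with probability $1/L$, so the model lies in $\mathcal M(L)$. Otherwise it moves as follows:
\begin{itemize}
\item from $x_\circ$ to $(i,+1)$, with $i$ uniform;
\item from $(i,u)$ to $(j,v,u,u')$, with probability $(1+\epsilon v\sigma_{ij})/(4m)$;
\item from $(j,v,u,u')$ to $(i,u')$, with $i$ uniform.
\end{itemize}

\textit{Sensing system.}
Besides $\tilde a$, there are the following actions. \emph{Idle} returns a blank symbol. \emph{Read} returns the index $i$ at a hub $(i,u)$. For each $g\in\{\pm1\}^m$ there are a \emph{masked test} and a \emph{final test}. At a relay $(j,v,u,u')$, both tests draw a sign $\xi$ with $\Pr(\xi=-1)=(2-g_jv)/(8\tau)$. The masked test returns $\xi uu'$, and the final test returns $\xi u$. In all other cells these actions return a blank. None of these outputs is a fix.

The \emph{regular} actions are read at times $1,3,\dots,2\tau-1$, any masked test at times $2,4,\dots,2\tau-2$, any final test at time $2\tau$, and idle afterwards. Let $\chi$ be the product of the $\tau$ test outputs. The reward at time $k>2\tau$ is $B(2+\chi)/3$ if the target has not exited and $a_1,\dots,a_k$ are all regular. All other rewards are zero. This is a function of $(s_{k-1},a_k,y_k)$, because $s_{k-1}$ begins with $x_\circ$ exactly when there has been no fix since time $0$, and it then contains the whole history.

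\textit{Regular policies.}
Condition on survival through time $2\tau$. Let $i_s$, $g^s$ and $\xi_s$ be the hub index, test vector and sign of round $s\in[\tau]$. Each masked output contains a fresh uniform sign $u'$. Hence the observations before time $2\tau$ are independent and uniform, whatever $\sigma$ is. Given these observations, the $\xi_s$ are independent with means $F_s=F(i_s,g^s)$, where
\[
F(i,g)=1-\frac1{4\tau}\Big(2-\frac\epsilon m\sum_jg_j\sigma_{ij}\Big)\in\Big[1-\frac3{4\tau},\,1-\frac1{4\tau}\Big].
\]
The masks cancel in the product, so $\chi=\prod_s\xi_s$, and its conditional mean is $\prod_sF_s\in[1/4,e^{-1/4}]$.

Since $2\tau+1\le L/2$, we have $(1-1/L)^{2\tau+1}\ge1/2$, and the expected number of rewarded steps is at least $L/2$. Each coordinate with $g^s_j\ne\sigma_{i_sj}$ lowers $F_s$ by $\epsilon/(2\tau m)$, and so lowers the product by at least a quarter of that. Compared with the regular policy that uses $g^s_j=\sigma_{i_sj}$, any regular policy therefore loses at least
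\begin{equation}\label{eq:hamming}
\frac{BL\epsilon}{48}\cdot\frac1{m^2}\sum_{i,j}\frac1\tau\sum_{s=1}^\tau\Pr\big(g^s_j\ne\sigma_{ij}\mid i_s=i\big).
\end{equation}

\textit{Regret.}
Given the data from earlier episodes, the learner follows some policy in the current episode. Its \emph{completion} agrees with it until it first chooses an irregular action before the exit has been observed, and plays fixed regular actions from then on. After such a choice the learner earns nothing, while the completion earns at least $B/3$ with probability at least $1/2$. If $K'$ is the number of episodes with such a choice, then
\[
\Reg_\sigma\ge(B/6)\,\E_\sigma K' .
\]
Let $T_{ij}$ be the average, over episodes and rounds, of $\Pr(g^s_j=1\mid i_s=i)$ under the completion. This is a statistic, because the law of the observations before time $2\tau$ does not involve $\sigma$. The learner earns no more than the completion in expectation. So~\eqref{eq:hamming} gives~\eqref{eq:as1} with $\Delta=KBL\epsilon/48$.

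\textit{Information.}
Fix $e=(i,j)$. When the first irregular action of an episode is chosen, say at time $k$, we add $x_k,x_{k+1},\dots$ to the data. This can only increase the relative entropy, and the later observations of that episode then add nothing. We apply the chain rule.

Among the regular steps, only the final test has a conditional law that depends on $\sigma$. Flipping $\sigma_{ij}$ changes $\prod_sF_s$ by at most $\epsilon Z/(2\tau m)$, where $Z=|\{s:i_s=i\}|$ is binomial with $\E Z^2\le2\tau^2/(m\min\{m,\tau\})$. The relative entropy between two signs with means $f,f'$, where $|f'|\le e^{-1/4}$, is at most $(f-f')^2/(1-f'^2)\le3(f-f')^2$. So the final test contributes at most $2\epsilon^2/(m^3\min\{m,\tau\})$ per episode.

Next consider the first irregular step $k$. The labels $(j,v)$ of untested relays before time $k$ can be summed out, since later transitions do not depend on them. The probability of the regular history, with or without $x_k$, is then a nonnegative combination of products of at most $\tau+1\le L/3$ factors $1\pm\epsilon\sigma_{i'j'}$. A flip changes the logarithm of each factor by at most $4\epsilon$. So the log-likelihood ratio $U$ of $\sigma^e$ against $\sigma$ for $x_k$, given the history, satisfies $|U|\le8\epsilon L/3\le1$. It contributes $\E_\sigma[e^U-1-U]\le8\epsilon^2L^2$. Each later transition contributes at most $4\epsilon^2$, for an expected total of at most $4\epsilon^2L\le\epsilon^2L^2$. Altogether,
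\[
\KL(\mathbb P_\sigma\|\mathbb P_{\sigma^e})\le\frac{2K\epsilon^2}{m^3\min\{m,\tau\}}+9\epsilon^2L^2\,\E_\sigma K'
\le\frac14+\frac{54\epsilon^2L^2}B\Reg_\sigma .
\]
Since $K\epsilon^3L^3\le8/9$, this implies~\eqref{eq:as2}. By Lemma~\ref{lem:assouad}, some $\sigma$ has
\[
\Reg_\sigma\ge KBL\epsilon/192\gtrsim BL\,n^{3/2}\sqrt{\min\{n,L\}K}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:grid}}\label{app:grid}
\begin{proof}
\textit{Motion models.}
Let $H=T_{\max}+1\ge2$, $q=\lceil2r/c\rceil+3$, $n_0=2q(q+H+3)$, and
\[
m=2\Big\lfloor\frac n{2(q+H+3)}\Big\rfloor,\qquad\alpha=\frac2{2m+1},\qquad\epsilon=\frac{m^{5/2}}{8\sqrt K}\le\frac12 .
\]
Then $m\ge2q$, and so $r/m\le c/4$. Let $\mathcal I=[m]\times[m/2]$. For each $i\in[m]$ there are a hub, a group $U_i$ of $q$ cells, and two outlets $z_i^+,z_i^-$. There are also relays $v_j$ for $j\in[m/2]$, and layers $W_3,\dots,W_{H+1}$ of $m$ cells each. This uses at most $n$ cells. The others are never visited and lead directly to $b^T$.

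The target enters at a uniform hub and moves as follows:
\begin{itemize}
\item from hub $i$ to each relay with probability $\alpha$, and otherwise (with probability above $1/2$) to a uniform cell of $U_i$;
\item from $U_i$ to $z_i^+$, and from $v_j$ to each $z_i^\pm$ with probability $(1\pm\epsilon\sigma_{ij})/(2m)$;
\item from an outlet to a uniform cell of $W_3$ with probability $p$, and otherwise to $b^T$;
\item from each layer to a uniform cell of the next, and from $W_{H+1}$ to $b^T$.
\end{itemize}
Here $p=(cm-r)/(D-r)$ if $H=2$, and $p=1$ if $H\ge3$. We have $\zeta\le H+2\le L$. We now compute the optimal values backwards in time, for a target that entered at hub $i$.

\textit{From time $3$ on.}
After a fix at any time $k\ge1$, the target has exited by the time the safe action is due. No sensor in a layer is then worth its cost, since $r/m<c$, and the value is $0$.

Without such a fix, the safe action at time $H+1$ earns $r-D$ if the target is still present. At times $3,\dots,H$, the value of sensing part of the current layer is affine in the number of cells sensed. So it is optimal to sense none of the layer or all of it, and sensing all of it earns $r-cm\ge r-D$. By the choice of $p$, the value after misses at times $1$ and $2$ is $r-cm$ for every $H\ge2$.

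\textit{Time $2$.}
After a fix in $U_i$, the value is $(r-c)^+$. After a fix at a relay, the value is $0$, and every nonempty action loses at least $c/4$. After a miss, the action $a_2$ has value
\begin{equation}\label{eq:time2}
r-cm+\sum_{x\in a_2}c\,\big(m\Pr(x_2=x\mid\text{miss})-1\big).
\end{equation}
For $x\ne z_i^+$ the probability is at most $3/(4m)$, so the summand is at most $-c/4$. The summand for $z_i^+$ is always at least $-c$. It is nonnegative if $a_1$ omitted some cell of $U_i$, since the probability is then at least $1/(2q)$. It is at least $c$ if $a_1\cap U_i=\emptyset$.

\textit{Time $1$.}
If $a_1$ consists of relays only, its value is
\[
r-c|a_1|-c(1-\alpha|a_1|)-cm\alpha\sum_{v_j\notin a_1}\Big(1-\frac{1+\epsilon\sigma_{ij}}{2m}\Big).
\]
Since $\alpha(m+1/2)=1$, adding $v_j$ changes this value by exactly $-c\alpha\epsilon\sigma_{ij}/2$.

Now add $u\ge1$ cells of $U_i$, keeping $a_2=\{z_i^+\}$ after a miss. The value changes by at most $-cu+(r+c)u/q\le-cu/2$. By~\eqref{eq:time2}, changing $a_2$ can help only if $u=q$, and then by at most $c$. So these cells lose at least $c/2$ in total. Adding a cell that is neither a relay nor in $U_i$ loses $c$.

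\textit{Regret.}
Call an episode \emph{regular} if $a_1$ consists of relays only, and $a_2$ is $\emptyset$ after a fix and $\{z_i^+\}$ after a miss. Let $K'$ be the number of other episodes. The regret is the expected sum of the losses of the individual actions relative to the optimal values. Hence
\[
\Reg_\sigma\ge(c/4)\,\E_\sigma K' .
\]
Also, any $a_1$ loses at least $c\alpha\epsilon/2$ for each relay on which it differs from $\{v_j:\sigma_{ij}=-1\}$. Let $T_{ij}$ be the fraction of episodes in which the learner, given its earlier data, would omit $v_j$ from $a_1$ if the hub were $i$. The hub is uniform and independent of those data, and $\alpha m\ge4/5$. So~\eqref{eq:as1} holds with $\Delta=Kc\epsilon/5$.

\textit{Information.}
All outlets have the same transition row. So $y_2$ is the only observation whose conditional law depends on $\sigma$. We bound its conditional relative entropy, summed over all flips.

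A flip of $\sigma_{i'j}$ affects only the row of $v_j$, with relative entropy $(\epsilon/m)\log\frac{1+\epsilon}{1-\epsilon}\le4\epsilon^2/m$. The conditional law of $x_1$ does not depend on $\sigma$. By convexity and data processing, the sum over flips is at most $4\epsilon^2$ in any episode.

In a regular episode, $y_2$ depends on $\sigma$ only after a miss with $g\ge1$ relays omitted. Then $y_2\in\{z_i^+,\mathcal E\}$. Let $\mu\ge1/2$ be the probability of the miss. Under every $\sigma$, the conditional probability of $\mathcal E$ lies in $[\alpha g/(2\mu),1/2]$. Exactly $g$ flips change it, each by $\alpha\epsilon/(m\mu)$. Bounding relative entropy by the chi-square divergence, the sum over flips is at most
\[
g\Big(\frac{\alpha\epsilon}{m\mu}\Big)^2\frac{4\mu}{\alpha g}\le\frac{8\epsilon^2}{m^3}.
\]
Therefore
\[
\frac1{|\mathcal I|}\sum_e\KL(\mathbb P_\sigma\|\mathbb P_{\sigma^e})
\le\frac2{m^2}\Big(\frac{8K\epsilon^2}{m^3}+4\epsilon^2\,\E_\sigma K'\Big)
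\le\frac14+\frac{32\epsilon^2}{cm^2}\Reg_\sigma .
\]
Since $K\ge m^{11}$, we have $32K\epsilon^3\le5m^2$, and~\eqref{eq:as2} follows. By Lemma~\ref{lem:assouad}, some $\sigma$ has
\[
\Reg_\sigma\ge\frac{Kc\epsilon}{20}=\frac{c\,m^{5/2}\sqrt K}{160}.
\]
Finally, $m\ge n/(2(q+H+3))$ and $B\le2nc$, which gives the claim.
\end{proof}

\end{document}
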